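# The Exponent Function of Degraded Broadcast Channels without Feedback Is Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider physically degraded broadcast channels with two receivers, finite alphabets and no feedback. Outside the capacity region, the probability that both receivers decode correctly decays exponentially in the block length. For a single receiver with input cost, Oohama obtained the optimal exponent by his improved recursive method, and he suggested carrying the improvement over to the degraded broadcast channel. We prove that no algorithm approximates the optimal exponent of this channel to within any fixed additive error. This holds even when the transition probabilities are positive and rational and the rates are whole numbers of bits. The alphabet sizes are not bounded. It follows that every lower bound which can be evaluated by an algorithm misses the optimal exponent by an arbitrarily large amount on some channels. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick.

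## I. Introduction

On a discrete memoryless channel, the correct probability of decoding tends to zero exponentially at every rate above the capacity. Arimoto [2] bounded the exponent from below, and Dueck and Körner [3] found its exact value. Oohama [1] gave the exact value under an input cost constraint. One of his proofs uses the *improved recursive method*, which reduces a multi-letter max-min expression to a single-letter one and keeps the order of the two optimizations.

For one receiver, several methods give this same exponent. The case made in [1] for the new method rests on multiterminal systems. Remark 2 of [1] suggests that the improvement carries over to them, and Section IV of [1] takes the degraded broadcast channel (DBC) as its example.

The DBC looks like a favorable case. Its capacity region has a single-letter formula [4], [5], and the strong converse holds [6]. The original recursive method gives an explicit exponent that is positive everywhere outside the region [7]. For two source networks treated earlier by the recursive method, the exact exponents are now known [8], [9].

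In this paper we show that the optimal exponent of the physically degraded DBC without feedback cannot be computed, even to within a fixed additive error. Thus no form of the recursive method that ends in a finite optimization can be tight for all DBCs. This remains so if the method is applied to blocks of every length. The proof has three parts.

1. We condition on correct decoding, which can destroy degradedness. We design a channel whose conditioned version gives each receiver data that the other cannot see.
2. Decoding at the prescribed rates then requires the channel states at different times to be aligned. We derive an entropy inequality that expresses this requirement.
3. We choose the states so that the most probable alignments come from finite permutation actions of a free group. The exponent then reveals the value of a subgroup test, which is uncomputable by [13], [14].

Earlier undecidability results in information theory include those on the capacity of channels with memory [10], on network coding [11], and on the capacity of Gaussian networks [12]. Here the capacity region is computable, and the difficulty lies entirely in the exponent.

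We borrow several ideas. Conditioning on correct decoding is the change of measure used in [8], [9], [16]. Our code is a form of Jafar's blind interference alignment [15]. Lemma 3 uses conditionally independent copies, as in Zhang and Yeung [17]. Lemma 5 is a weak version of stability results in [18], [19], which we reprove to obtain computable constants.

## II. Exponent Functions on the Correct Probability of Decoding

### A. Capacity Results for the Degraded Broadcast Channels

Logarithms are natural, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. A DBC is a memoryless channel on finite alphabets of the form
$$W(y,z|x)=W_1(y|x)W_2(z|y).$$
It is *positive* if all entries of $W_1$ and $W_2$ are positive.

The messages $M_1\in\mathcal M_1$ and $M_2\in\mathcal M_2$ are independent and uniform. A code of length $n$ maps $M=(M_1,M_2)$ to $X^n$. Receiver 1 estimates $M_1$ from $Y^n$, and receiver 2 estimates $M_2$ from $Z^n$. We write $\mathrm P_{\rm c}^{(n)}$ for the probability that both estimates are correct.

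**Theorem 1** (Bergmans [4], Gallager [5]). *The capacity region is the set of nonnegative $(R_1,R_2)$ with $R_1\le I(X;Y|U)$ and $R_2\le I(U;Z)$ for some Markov chain $U\to X\to Y\to Z$ with $|\mathcal U|\le|\mathcal X|+1$.*

### B. Problem Set-up and Previous Results

Define
$$G^{(n)}(R_1,R_2|W)=\min\Bigl(-\frac1n\log \mathrm P_{\rm c}^{(n)}\Bigr),\qquad G^*(R_1,R_2|W)=\lim_{n\to\infty}G^{(n)}(R_1,R_2|W),$$
where the minimum is over codes with $|\mathcal M_l|\ge \mathrm e^{nR_l}$, $l=1,2$. The exponent $G^*$ vanishes on the capacity region.

An *instance* is a DBC with rational transition probabilities, together with rates that are nonnegative integer multiples of $\log 2$.

**Property 1.** *Every instance satisfies the following.*

- a) *The minimum defining $G^{(n)}$ is attained by a deterministic encoder with $|\mathcal M_l|=\mathrm e^{nR_l}$.*
- b) *The limit $G^*$ exists and equals $\inf_n G^{(n)}$.*
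- c) *The $B$-fold product channel satisfies $G^*(BR_1,BR_2|W^B)=B\,G^*(R_1,R_2|W)$.*

The proof is in Appendix A. The lower bound obtained by the recursive method is
$$G_{\rm OH}=\sup_{\mu,\lambda>0}\frac{\lambda(\mu R_1+R_2)-\Omega^{(\mu,\lambda)}}{1+2\lambda+\lambda\mu},$$
where
$$\Omega^{(\mu,\lambda)}=\max_{q_{UX}:\,|\mathcal U|\le|\mathcal X|}\log\mathbb E_q\left[\left(\frac{W_1(Y|X)}{q_{Y|U}(Y|U)}\right)^{\mu\lambda}\left(\frac{q_{Z|U}(Z|U)}{q_Z(Z)}\right)^{\lambda}\right].$$

**Theorem 2** (Oohama [7]). *We have $G^*\ge G_{\rm OH}$, and $G_{\rm OH}>0$ outside the capacity region.*

We next describe the problem from which we reduce. Let $\mathcal F$ be a finitely generated free group with identity $e$. A *subgroup test* consists of a finite set $\mathcal B\subset\mathcal F$ and a function $f$ from subsets of $\mathcal B$ to $[0,1]\cap\mathbb Q$. In the language of [13], $f$ is the acceptance probability averaged over the challenges. For an action $\sigma$ of $\mathcal F$ on $[n]$, set
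$$\operatorname{val}(\sigma)=\frac1n\sum_{t=1}^n f\bigl(\{w\in\mathcal B:\sigma(w)t=t\}\bigr).$$
The *sofic value* $\operatorname{val}^*$ is the supremum of $\operatorname{val}(\sigma)$ over all $n$ and $\sigma$.

**Theorem 3** (Bowen, Chapman, Lubotzky and Vidick [13, Section 7], with [14]). *From a Turing machine one can compute a subgroup test and a rational $\lambda_0\in(0,1)$ with the following property. If the machine halts, then $\operatorname{val}^*=1$. Otherwise $\operatorname{val}^*\le1-\lambda_0$.*

## III. Main Results

Our first result says that the exponent can reproduce the value of any subgroup test.

**Theorem 4.** *From a subgroup test and a rational $\delta\in(0,1)$ one can compute an instance, a rational $\eta\in(0,1/2]$, and a number $G_0>1$ that is the logarithm of a rational, such that*
$$\bigl|G^*-(G_0-\eta\operatorname{val}^*)\bigr|\le\eta\delta .$$

**Theorem 5.** *From a Turing machine and an integer $c\ge1$ one can compute an integer $G_1$ and an instance, with a positive DBC and with rates outside the capacity region, such that*

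- *$G^*\le G_1$ if the machine halts, and*
- *$G^*\ge G_1+c$ if it does not.*

*Hence no algorithm approximates $G^*$ on all positive instances to within a fixed additive error.*

Call a function of instances *lower semicomputable* if one algorithm, given the instance, lists a sequence of rationals whose supremum is the value of the function.

**Corollary 1.** *Let $\underline G$ be lower semicomputable, and suppose $\underline G\le G^*$ on all positive instances. Then $G^*-\underline G$ is unbounded on positive instances.*

**Remark 1.** Consider a lower bound that, like $G_{\rm OH}$, is a supremum over parameters. Suppose that the parameters may be taken rational. Suppose also that each term comes from a max-min or min-max of a moment generating function, over distributions on alphabets of computable size. Each such optimization is semialgebraic, so Tarski's decision procedure evaluates it, and the bound is lower semicomputable. So is its regularization $\sup_B B^{-1}\underline G(BR_1,BR_2|W^B)$.

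Corollary 1 therefore applies to $G_{\rm OH}$, whose parameters may be taken rational when the channel is positive. It also applies to any bound of this form that the improved recursive method may yield.

**Remark 2.** The results hold a fortiori when input costs are allowed. Their scope is limited in three ways. The alphabets grow with the Turing machine, so nothing is claimed about any one channel. The error is additive, and we make no claim about approximation ratios. Finally, formulas with auxiliary alphabets of unbounded size, such as the one given in [21] for broadcast capacity, are not excluded.

## IV. Proof of the Results

The reduction passes through an intermediate object. A *switching system* consists of a finite set $\mathcal S$, a positive rational distribution $P$ on $\mathcal S$, and $d\ge1$ pairs of functions $\alpha_j,\beta_j:\mathcal S\to\{0,1\}$, $j\in[d]$.

A nonempty set $\mathcal A\subseteq\mathcal S^n$ is *matched* if there is a bijection $\Pi$ of $[n]\times[d]$ such that
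$$\beta_j(s_t)=\alpha_{j'}(s_{t'})\quad\text{whenever } s\in\mathcal A \text{ and } (t',j')=\Pi(t,j).$$

For $\chi:\mathcal S\to\{0,1\}$, let $\operatorname{nc}_\chi(s^1,\dots,s^k)$ be $1$ if $\chi$ is not constant on $s^1,\dots,s^k$, and $0$ otherwise. Set
$$\phi=\sum_{j=1}^d(\operatorname{nc}_{\alpha_j}-\operatorname{nc}_{\beta_j}).$$
The *defect* of a distribution $\nu$ on $\mathcal S^n$ is
$$\Delta_k(\nu)=\max\Bigl(-\frac1n\sum_{t=1}^n\mathbb E\,\phi(S^1_t,\dots,S^k_t)\Bigr),$$
where the maximum is over all couplings of $S^1,\dots,S^k$ in which each $S^i$ has law $\nu$. Repeating sequences shows that $0\le\Delta_2\le\Delta_k$ for $k\ge2$.

The following two propositions carry the proof. They are established in Sections V and VI.

**Proposition 1.** *From a switching system, an integer $k\ge2$ and a rational $\epsilon\in(0,1)$ one can compute an instance and an integer $K\ge2$ with the following properties.*

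- a) *Every matched $\mathcal A\subseteq\mathcal S^n$ gives $G^*\le\log K-\frac1n\log P^n(\mathcal A)$.*
- b) *If $G^*<\log K+\gamma$ with $\gamma\le\log|\mathcal S|$, then for some $n$ there is a distribution $\nu$ on $\mathcal S^n$ with $\frac1nD(\nu\|P^n)\le\gamma+\epsilon$ and $\Delta_k(\nu)\le\epsilon$.*

**Proposition 2.** *From a subgroup test and a rational $\delta\in(0,1)$ one can compute a switching system, an integer $m\ge2$, rationals $\eta,\epsilon\in(0,1/2]$, and the logarithm $\gamma_1\in(1,\log|\mathcal S|]$ of a rational, with the following properties.*

- a) *For every action $\sigma$ on $[n]$ there is a matched $\mathcal A\subseteq\mathcal S^n$ with $-\frac1n\log P^n(\mathcal A)\le\gamma_1-\eta(\operatorname{val}(\sigma)-\delta)$.*
- b) *Every $\nu$ on $\mathcal S^n$ with $\Delta_m(\nu)\le\epsilon$ satisfies $\frac1nD(\nu\|P^n)>\gamma_1-\eta(\operatorname{val}^*+\delta)+\epsilon$.*

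*Proof of Theorem 4:* Apply Proposition 1 with $k=m$ to the system and the $\epsilon$ of Proposition 2. Put $G_0=\log K+\gamma_1$. The two parts a) give $G^*\le G_0-\eta(\operatorname{val}^*-\delta)$. If $G^*<G_0-\eta(\operatorname{val}^*+\delta)$, then the two parts b) contradict each other for $\gamma=\gamma_1-\eta(\operatorname{val}^*+\delta)$. ∎

*Proof of Theorem 5:* Apply Theorem 4 with $\delta=\lambda_0/5$ to the test of Theorem 3. By Property 2 in Section VII, we can make the channel positive without lowering $G^*$ and while raising it by at most $\eta\lambda_0/5$.

Put $G'=G_0-\eta+2\eta\lambda_0/5$. Then $G^*\le G'$ if the machine halts, and $G^*\ge G'+2\eta\lambda_0/5$ otherwise. In both cases $G^*\ge G_0-\eta(1+\delta)>0$, so the rates lie outside the capacity region.

Pass to the $B$-fold product with $2B\eta\lambda_0/5\ge c+2$, and compute an integer $G_1\in[BG',BG'+2]$. Property 1 c) gives the two bounds. An algorithm with additive error less than $c/2$ would decide the halting problem. ∎

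*Proof of Corollary 1:* Suppose that $G^*-\underline G<c$ on all positive instances. On the instance of Theorem 5, $\underline G>G_1$ then holds exactly when the machine does not halt. The machines that do not halt would be recursively enumerable, which is false. ∎

## V. Channels Built from Switching Systems

In this section we prove Proposition 1. Put $\gamma_0=\log|\mathcal S|$. Choose the following parameters in the order listed:

- a rational $\theta\in(0,1/2]$ with $2(\gamma_0+1)\sqrt{54k\theta}\le\epsilon$;
- an integer $K$ with $\log K\ge k\gamma_0+1$ and $d(\gamma_0+2)\le\theta\log K$;
- an integer $L$ such that $\bar p=(d+1)/L$ satisfies $\bar p\le1/2$ and $h(\bar p)+\bar p\log K\le\theta$;
- a power $q$ of two with $\log K\le\theta\log q$.

### A. The Channel and the Direct Part

An input letter consists of symbols $u_j^0,u_j^1,x_j\in\mathbb Z_q$ for $j\in[d]$, and a *tag* $A\in\mathbb Z_q^L$. The first link draws a state $S\sim P$ and forms
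$$U=\bigl(u_j^{\alpha_j(S)}\bigr)_{j\in[d]},\qquad F_1=(x_j:\beta_j(S)=1),\qquad F_2=(x_j:\beta_j(S)=0).$$

It then builds a list $E=(E_1,\dots,E_K)$. The true entry $(F_2,A)$ is placed at a uniform position $T\in[K]$. The other $K-1$ entries are independent uniform vectors of the same length. We call them decoys and denote them collectively by $O$.

The second link draws an independent uniform $J\in[K]$. The outputs and rates are
$$Y=(S,U,F_1,E),\qquad Z=(S,U,E_J),\qquad R_1=d\log q,\qquad R_2=(d+L)\log q .$$
Since $Z$ is generated from $Y$, this is a DBC.

*Proof of part a):* Write $M_1$ as symbols $\mathsf a_{t,j}\in\mathbb Z_q$ indexed by $[n]\times[d]$. Write $M_2$ as symbols $\mathsf b_{t,j}$ together with the $n$ tags. For $(t',j')=\Pi(t,j)$, send
$$x_{t,j}=\mathsf a_{t,j}+\mathsf b_{t,j},\qquad u^0_{t',j'}=\mathsf a_{t,j},\qquad u^1_{t',j'}=\mathsf b_{t,j}.$$

Suppose that $S^n\in\mathcal A$ and that $J_t=T_t$ for all $t$. If $\beta_j(S_t)=1$, both receivers see $\mathsf b_{t,j}$, and receiver 1 also sees the sum. If $\beta_j(S_t)=0$, both see $\mathsf a_{t,j}$, and receiver 2 also sees the sum. Receiver 2 sees all the tags.

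Both receivers therefore decode correctly, and $\mathrm P_{\rm c}^{(n)}\ge K^{-n}P^n(\mathcal A)$. Property 1 b) completes the proof. ∎

### B. The Converse Part

Under the hypothesis of part b), Property 1 gives a deterministic code with $|\mathcal M_l|=\mathrm e^{nR_l}$ and
$$D_0:=-\log\mathrm P_{\rm c}^{(n)}<n(\log K+\gamma).$$
Put $\kappa=n\log K$ and $\rho=\theta n\log q$. Then $D_0\le2\kappa$, $\kappa\le\rho$ and $2\kappa\le n\log q$.

From now on, capital letters denote blocks of length $n$. The noise $N=(S,T,J,O)$ is originally independent of $M$. We condition the law of $(M,N)$ on correct decoding. The new law has divergence $D_0$ from the original one, and all entropies below refer to the new law. Under it, $M_1$ is a function of $Y$ and $M_2$ is a function of $Z$.

We use one consequence of the chain rule repeatedly.

**(∗)** Suppose that the entropy of an array of $\mathbb Z_q$-symbols, given some variable, is within $\Delta$ of its expected length times $\log q$. Then the same is true of any subarray when we also condition on a disjoint subarray. The positions of both subarrays may depend on the given variable.

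The array $F=(U,F_1,F_2,A)$ is a function of $(M,S)$ and has $(2d+L)n$ symbols.

**Lemma 1.** *We have $I(M;N)\le2\kappa$, $H(M_2|N)\ge nR_2-2\kappa$, and*
$$H(F|S)\ge(2d+L)n\log q-2\kappa,\tag{1}$$
$$H(M|S,F)\le2\kappa,\tag{2}$$
$$H(M_2|S,U,F_2,A)\le2\kappa.\tag{3}$$

*Proof:* The chain rule for divergence gives $H(M|N)\ge n(R_1+R_2)-D_0$, which implies the first two bounds. The pair $(F,N)$ determines both outputs, and hence $M$. Thus $H(F|S)\ge H(F|N)\ge H(M|N)$, which is (1). The identity $H(M|S,F)=H(M|S)-H(F|S)$ gives (2).

Finally, $(U,F_2,A,N)$ determines $M_2$, and $(U,F_2,A)$ is a function of $(M,S)$. The left side of (3) therefore equals $I(M_2;N|S,U,F_2,A)$, which is at most $I(M;N|S)\le I(M;N)$. ∎

Let $\nu_M$ be the conditional law of $S$ given $M$.

**Lemma 2.** *We have $H(J|T)\le\theta n$ and $\mathbb E\,D(\nu_M\|P^n)\le n(\gamma+\theta)$.*

*Proof:* Put $p=\frac1n\sum_t\Pr\{J_t\ne T_t\}$. Given $N$, the output $Z$ is determined by $U$ and the true entries at the times with $J_t=T_t$. Hence
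$$(d+L)n\log q-2\kappa\le H(M_2|N)\le[d+(d+L)(1-p)]\,n\log q .$$
This gives $p\le\bar p$, and Fano's inequality gives the first claim. The second follows from
$$D_0\ge\mathbb E\,D(\nu_M\|P^n)+\kappa-H(J|M,S,T,O).\qquad∎$$

Receiver 1 holds everything that receiver 2 holds. The next lemma shows that it nevertheless gains almost nothing from $F_2$.

**Lemma 3.** $H(M_1|S,U,F_1,A)\le12\rho$.

*Proof:* Given $S$, the output $Y$ is an array of $\mathbb Z_q$-symbols. Let $H_0$ be its expected length times $\log q$.

Under the original law and given $S$, the tuple $(M,T,J,O)$ is uniform on a set that is $K^{2n}$ times as large as the set of such arrays. Under the new law, this tuple is determined by $(Y,T,J)$. Hence
$$H(Y,T,J|S)\ge H_0+2\kappa-D_0.$$
Together with Lemma 2, this gives
$$H(Y|S)\ge H_0-2\kappa,\qquad H(T|Y)\ge2\kappa-D_0-H(J|T)\ge\kappa-n(\gamma_0+1).\tag{4}$$

Let $(M',N')$ be a conditionally independent copy of $(M,N)$ given $Y$. Then $M_1'=M_1$, and the two copies share $S,U,F_1$ and $E$.

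A distribution on $[K]$ with largest mass $p_*$ has entropy at most $\log2+(1-p_*)\log K$. Two independent samples from it coincide with probability at most $p_*$. So (4) gives
$$\frac1n\sum_t\Pr\{T_t=T'_t\}\le\frac{\gamma_0+2}{\log K}\le\frac\theta d .$$

Let $\bar A$ be the collection of all tags in the lists, and put $\Theta=(S,T,T',U,F_1,\bar A)$. By (4), $H(Y|S,T,T')\ge H_0-4\kappa$. The arrays $F_2$ and $F_2'$ are subarrays of $Y$ disjoint from $(U,F_1,\bar A)$. They overlap only at times with $T_t=T_t'$. By (∗),
$$I(F_2;F_2'|\Theta)\le\rho+4\kappa .$$

It follows that
$$H(M_1|\Theta)\le I(F_2;F_2'|\Theta)+H(M_1|\Theta,F_2)+H(M_1|\Theta,F_2')\overset{\rm(a)}\le\rho+8\kappa,$$
and then
$$H(M_1|S,U,F_1,A)\le H(M_1|\Theta)+H(T')+I(M_1;T,\bar A|S,U,F_1,A)\overset{\rm(b)}\le\rho+11\kappa .$$
Step (a) applies (2) to each copy. In step (b), $(T,\bar A)$ is a function of $(N,A)$, so the mutual information is at most $I(M;N|S)\le2\kappa$. ∎

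**Lemma 4.** $\mathbb E\,\Delta_k(\nu_M)\le54k\theta$.

*Proof:* Given $M$, draw $\Sigma=(S^1,\dots,S^k)$ from a coupling that attains $\Delta_k(\nu_M)$. Let $U^i,F_1^i,F_2^i$ be the parts of the codeword selected by $S^i$. Put $Q_l^i=(U^i,F_l^i)$ for $l=1,2$, and write $\bar H(\cdot)=H(\cdot\,|\Sigma,A)$.

Since $H(\Sigma)\le kn\gamma_0\le\kappa$, the bound (1) gives
$$\bar H(U^i,F_1^i,F_2^i)\ge2dn\log q-3\rho .\tag{5}$$
By (3) and Lemma 3,
$$\bar H(M_l|Q_l^i)\le12\rho .\tag{6}$$

For $i\ge2$, let $\hat U^i$ be the part of $U^i$ whose positions in the codeword already occur in $U^1,\dots,U^{i-1}$. Given $\Sigma$, it is a function of $Q_l^i$ and also of $(Q_l^1,\dots,Q_l^{i-1})$. We obtain
$$
\begin{aligned}
\sum_{l=1}^2\bar H(Q_l^i|Q_l^1,\dots,Q_l^{i-1})
&\overset{\rm(a)}\le\sum_{l=1}^2\bar H(Q_l^i|M_l,\hat U^i)+24\rho\\
&\overset{\rm(b)}\le\sum_{l=1}^2\bigl[\bar H(Q_l^i)-\bar H(M_l,\hat U^i)\bigr]+48\rho\\
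&\overset{\rm(c)}\le3dn\log q-\bar H(M)-\bar H(\hat U^i)+48\rho\\
&\overset{\rm(d)}\le\bigl(dn-\mathbb E|\hat U^i|\bigr)\log q+54\rho .
\end{aligned}
$$
Step (a) uses (6) for $Q_l^1$, and step (b) uses (6) for $Q_l^i$. Step (c) uses submodularity and the fact that $Q_1^i$ and $Q_2^i$ have $3dn$ symbols in total. Step (d) uses (5) and (∗).

Now sum over $i=2,\dots,k$. On the right, $\sum_i(dn-|\hat U^i|)$ counts the pairs $(t,j)$ for which both $u^0_{t,j}$ and $u^1_{t,j}$ are selected. This count is $\sum_{t,j}\operatorname{nc}_{\alpha_j}(S_t^1,\dots,S_t^k)$.

On the left we get $\sum_l\bar H(Q_l^2,\dots,Q_l^k|Q_l^1)$. Suppose that $\beta_j$ is not constant on $S_t^1,\dots,S_t^k$. Then, for exactly one $l$, the symbol $x_{t,j}$ lies in $F_{3-l}^1$ and in some $Q_l^i$ with $i\ge2$. By (5) and (∗), the left side is at least
$$\log q\sum_{t,j}\mathbb E\operatorname{nc}_{\beta_j}(S_t^1,\dots,S_t^k)-6\rho .$$
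Comparing the two sides and dividing by $n\log q$ proves the lemma. ∎

*Proof of part b):* Put $\xi=\sqrt{54k\theta}$. By Lemmas 2 and 4, some value of $M$ gives a law $\nu$ with
$$\frac1nD(\nu\|P^n)+\frac{\Delta_k(\nu)}{\xi}\le\gamma+\theta+\xi\le\gamma+\epsilon .$$
Both terms on the left are nonnegative. Thus $\frac1nD(\nu\|P^n)\le\gamma+\epsilon$ and $\Delta_k(\nu)\le\xi(\gamma_0+1)\le\epsilon$. ∎

## VI. Switching Systems Built from Subgroup Tests

In this section we prove Proposition 2.

### A. The System and the Direct Part

We may assume that $\mathcal F$ is nontrivial and that $\mathcal B$ is a ball of positive radius in $\mathcal F$. Put $b=|\mathcal B|\ge3$.

Let $V$ be a vector space over $\mathbb F_2$ with $m\ge\max\{2^{b+1},4b/\delta\}$ elements. Index $b$ of its coordinates by $\mathcal B$, and write them as $v[w]$. At least one spare coordinate remains. Fix a bijection $\omega:V\to[m]$.

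Below, $C$ denotes a constant that can be computed from $m$ and may change from line to line. An integer $\Lambda\ge b^2$ and then the rationals $\eta$ and $\epsilon$ are fixed in Subsection C.

Let $\mathcal S=V^{\mathcal B}$. For $s=(s_w)_{w\in\mathcal B}$, write $f(s)=f(\{w:s_w=s_e\})$. Set
$$P(s)=\frac{1+\eta f(s)}{\Upsilon},\qquad\gamma_1=\log\frac\Upsilon m,$$
where $\Upsilon$ is the normalizing constant. Since $m^b\le\Upsilon\le2m^b$, we have $1<\gamma_1\le\log|\mathcal S|$.

The pairs $(\alpha,\beta)$ are of three types.

1. For $w\in\mathcal B$ and $v\in V$, take $\Lambda\,\omega(v)$ copies of $\bigl(\mathbf 1\{s_e=v\},\ \mathbf 1\{s_w=v\}\bigr)$.
2. For $w,g\in\mathcal B$ with $wg\in\mathcal B$, take one copy of $\bigl(s_e[w]+s_w[e],\ s_g[w]+s_{wg}[e]\bigr)$.
3. For $w\in\mathcal B$ and $\mathcal T\subseteq V$, take $\Lambda^9$ copies of $\bigl(\mathbf 1\{s_e\in\mathcal T\},\ \mathbf 1\{s_w\in\mathcal T\}\bigr)$ if $|\mathcal T|$ is even. If $|\mathcal T|$ is odd, take $\Lambda^9$ copies of the reversed pair.

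Their number $d$ does not depend on $\eta$ or $\epsilon$.

*Proof of part a):* For $r\in V^n$, define $s(r)\in\mathcal S^n$ by $s(r)_{t,w}=r_{\sigma(w)t}$. Let $\mathcal A=\{s(r):r\in V^n\}$.

For each pair $(\alpha,\beta)$ there is a word $w'$ such that $\beta(s_t)=\alpha(s_{\sigma(w')t})$ for all $s\in\mathcal A$ and all $t$. For type 1 it is $w$, for type 2 it is $g$, and for type 3 it is $w$ or $w^{-1}$. Hence $\mathcal A$ is matched.

Let $r$ be uniform. With probability at least $1-b/m$, the sets $\{w:r_{\sigma(w)t}=r_t\}$ and $\{w:\sigma(w)t=t\}$ are equal. By Jensen's inequality and $\log(1+\eta f)\ge\eta f-\eta^2$,
$$\frac1n\log P^n(\mathcal A)=-\gamma_1+\frac1n\log\mathbb E\prod_t\bigl(1+\eta f(s(r)_t)\bigr)\ge-\gamma_1+\eta\Bigl(\operatorname{val}(\sigma)-\frac bm-\eta\Bigr).$$
This proves part a) whenever $\eta\le\delta/2$. ∎

### B. Recovering a Group Action

Write $\phi=\phi_1+\phi_2+\phi_3$ according to type. Then $|\phi_1|\le C\Lambda$ and $|\phi_2|\le b^2$. On two states,
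$$\phi_1(s,s')=\Lambda\sum_w\bigl[\Xi(s_e,s'_e)-\Xi(s_w,s'_w)\bigr],\qquad\Xi(v,v')=\bigl(\omega(v)+\omega(v')\bigr)\mathbf 1\{v\ne v'\}.$$

To evaluate $\phi_3$, consider a nonempty $V'\subseteq V$ and the sum
$$\sum_{\mathcal T\subseteq V}(-1)^{|\mathcal T|}\,\mathbf 1\{\mathbf 1_{\mathcal T}\text{ is not constant on }V'\}.$$
If $V'\ne V$, toggling an element outside $V'$ shows that the sum is $0$. If $V'=V$, the sum is $-2$, because $m$ is even. With $V_w=\{s_w^1,\dots,s_w^k\}$, we therefore have
$$\phi_3(s^1,\dots,s^k)=2\Lambda^9\sum_w\bigl[\mathbf 1\{V_w=V\}-\mathbf 1\{V_e=V\}\bigr].\tag{7}$$
In particular, $\phi_3$ vanishes on two states.

**Lemma 5** (cf. [18], [19]). *Let $(r,r')$ be uniform among the pairs in $V^n\times V^n$ that differ in every coordinate. Let $u:V^n\to V$ and $\zeta=\Pr\{u(r)=u(r')\}$. Then there are $j\in[n]$ and a permutation $\tau$ of $V$ such that $\Pr\{u(r)\ne\tau(r_j)\}\le C\zeta^{1/4}$.*

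The proof is in Appendix B.

**Lemma 6.** *Let $\Psi:V^n\to\mathcal S^n$ satisfy $\Psi(r)_{t,e}=r_t$ for all $r$ and $t$. Let $\nu_\Psi$ be the law of $\Psi(r)$ for uniform $r$. If $\Delta_m(\nu_\Psi)\le1/\Lambda$, then*
$$\frac1n\sum_t\mathbb E f(\Psi(r)_t)\le\operatorname{val}^*+\frac bm+\frac C\Lambda .$$

*Proof:* We apply the defect bound to three kinds of coupling and then construct an action.

*Step 1: each entry of $\Psi(r)$ essentially reads one coordinate of $r$.* Independently for each $t$, let $(r^1_t,\dots,r^m_t)$ be a uniformly random ordering of $V$. Then $V_e=V$ at every $t$. Put
$$\zeta_{t,w}=\Pr\{\Psi(r^1)_{t,w}=\Psi(r^2)_{t,w}\}.$$
A coincidence of these two values forces $V_w\ne V$. By (7),
$$-\frac1\Lambda\le C\Lambda-\frac{2\Lambda^9}n\sum_{t,w}\zeta_{t,w},$$
so $\frac1n\sum_{t,w}\zeta_{t,w}\le C\Lambda^{-8}$.

Lemma 5 and concavity give maps $\pi_w:[n]\to[n]$ and permutations $\tau_{t,w}$ of $V$ such that the function $\Psi^*(r)_{t,w}=\tau_{t,w}(r_{\pi_wt})$ satisfies
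$$\frac1n\sum_t\Pr\{\Psi(r)_t\ne\Psi^*(r)_t\}\le C\Lambda^{-2}.\tag{8}$$
We take $\pi_e$ and every $\tau_{t,e}$ to be the identity.

On two states we have $|\phi|\le C\Lambda$. So (8) implies that every coupling $(r,r')$ of two uniform sequences satisfies
$$\frac1n\sum_t\mathbb E\,(\phi_1+\phi_2)\bigl(\Psi^*(r)_t,\Psi^*(r')_t\bigr)\ge-\frac C\Lambda .\tag{9}$$

*Step 2: almost all $\tau_{t,w}$ are the identity.* Put
$$y_v=\frac1n\sum_{t,w}\bigl[\omega(\tau_{t,w}v)-\omega(v)\bigr],$$
so that $\sum_vy_v=0$. Fix $v\ne v'$, and obtain $r'$ from $r$ by exchanging these two values in every coordinate. The contribution of $\phi_1$ to (9) is then $-2\Lambda(y_v+y_{v'})/m$. Since $\phi_2\le b^2$, we get $y_v+y_{v'}\le C/\Lambda$.

Summing over $v'\ne v$ gives $(m-2)y_v\le C/\Lambda$. As the $y_v$ sum to zero, $|y_v|\le C/\Lambda$ for every $v$. Therefore
$$\frac1n\sum_{t,w}\sum_v\bigl[\omega(\tau_{t,w}v)-\omega(v)\bigr]^2=-2\sum_v\omega(v)y_v\le\frac C\Lambda .$$
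Call $t$ *regular* if $\tau_{t,w}$ is the identity for every $w$. All but $Cn/\Lambda$ times are regular.

*Step 3: the maps $\pi_w$ almost multiply correctly.* Let $\xi_1,\dots,\xi_n$ be independent fair bits, independent of $r$. Define $z_j\in V$ by $z_j[w]=\xi_{\pi_wj}$, with all spare coordinates equal to $1$. Put $r'_j=r_j+z_j$.

Then $r'$ is uniform and $r'_j\ne r_j$ for all $j$. Hence $\mathbb E\,\Xi(\tau r_j,\tau r_j')=m+1$ for all $j$ and $\tau$, and $\phi_1$ contributes zero to (9).

Consider a regular $t$ and the pair of type 2 indexed by $(w,g)$. When $r$ is replaced by $r'$, the values of $\alpha$ and $\beta$ change, respectively, by
$$z_t[w]+z_{\pi_wt}[e]=0\qquad\text{and}\qquad z_{\pi_gt}[w]+z_{\pi_{wg}t}[e]=\xi_{\pi_w\pi_gt}+\xi_{\pi_{wg}t}.$$
The expected contribution of this pair is $-\frac12\mathbf 1\{\pi_w\pi_gt\ne\pi_{wg}t\}$. Now (9) and Step 2 give
$$\bigl|\{t:\pi_w\pi_gt\ne\pi_{wg}t\}\bigr|\le\frac{Cn}\Lambda\quad\text{whenever }w,g,wg\in\mathcal B.\tag{10}$$

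*Step 4: rounding to an action.* Let $g$ be a generator. By (10), $\pi_{g^{-1}}\pi_gt=t$ for all but $Cn/\Lambda$ times $t$. On these times $\pi_g$ is injective, so we can extend it from them to a permutation $\sigma(g)$. Then $\sigma(g)$ and $\sigma(g)^{-1}$ agree with $\pi_g$ and $\pi_{g^{-1}}$, respectively, outside $Cn/\Lambda$ points.

As $\mathcal F$ is free, these permutations define an action $\sigma$. We claim that $\sigma(w)$ agrees with $\pi_w$ outside $Cn/\Lambda$ points for each $w\in\mathcal B$. This follows by induction on the length of the word. If $g$ is a generator or the inverse of one, then for all but $Cn/\Lambda$ times $t$,
$$\pi_{wg}t=\pi_w\pi_gt=\pi_w\sigma(g)t=\sigma(w)\sigma(g)t.$$
The last equality uses the induction hypothesis and the fact that $\sigma(g)$ is a bijection.

Thus, for all but $Cn/\Lambda$ times $t$, the state $\Psi^*(r)_t$ equals the state $s(r)_t$ defined in the proof of part a). That proof also shows that the average of $\mathbb Ef(s(r)_t)$ is at most $\operatorname{val}(\sigma)+b/m$. The lemma now follows from (8). ∎

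### C. The Converse Part

Let $C$ be the constant in Lemma 6. Choose the following parameters in the order listed:

- an integer $\Lambda\ge b^2$ with $(C+1)/\Lambda\le\delta/8$;
- a rational $\eta>0$ with $\sqrt\eta\le\delta/4$ and $4dm\sqrt\eta\le\Lambda^{-2}$;
- a rational $\epsilon\in(0,\Lambda^{-2}/2]$ with $\epsilon+h(\epsilon)+\epsilon\log|\mathcal S|\le\eta\delta/4$.

*Proof of part b):* Suppose that $\Delta_m(\nu)\le\epsilon$ and that the claimed inequality fails. Let $S\sim\nu$, let $r=(S_{t,e})_{t\in[n]}$, and put $\bar f=\frac1n\sum_t\mathbb Ef(S_t)$. Since $\log(1+\eta f)\le\eta f$,
$$\frac1nH(S)+\eta\bar f\ge\log m+\eta(\operatorname{val}^*+\delta)-\epsilon .\tag{11}$$

We first show that $r$ nearly determines $S$. Let $S'$ be a conditionally independent copy of $S$ given $r$. If $s_e=s'_e$ and $s\ne s'$, then $\phi(s,s')\le-2\Lambda+b^2\le-1$. The defect bound therefore gives $\frac1n\sum_t\Pr\{S_t\ne S'_t\}\le\epsilon$. By Fano's inequality,
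$$H(S|r)=H(S|r,S')\le H(S|S')\le n\bigl(h(\epsilon)+\epsilon\log|\mathcal S|\bigr).$$
Substituting this into (11), we obtain
$$\eta\bar f\ge\eta\Bigl(\operatorname{val}^*+\frac{3\delta}4\Bigr)+\Bigl[\log m-\frac1nH(r)\Bigr].\tag{12}$$
The bracket is nonnegative. Since $\bar f\le1$, it is also at most $\eta$.

Marton's inequality [20] states that a distribution with divergence $D$ from a product distribution on $V^n$ can be coupled with it at expected Hamming distance at most $\sqrt{nD/2}$. So $r$ can be coupled with a uniform $\hat r$ at expected distance at most $n\sqrt\eta$. Let $\hat S$ be obtained from $S$ by replacing each $S_{t,e}$ with $\hat r_t$.

Choose a random map $\Psi$ by drawing each value $\Psi(x)$, $x\in V^n$, independently from the law of $\hat S$ given $\hat r=x$. For each realization of $\Psi$, take a coupling attaining $\Delta_m(\nu_\Psi)$. Averaging over $\Psi$ gives a coupling of $m$ copies of $\hat S$.

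Attach to each of these copies a sample from the law of $S$ given $\hat S$. The result is a coupling of $m$ copies of $\nu$. Since $|\phi|\le d$,
$$\mathbb E\,\Delta_m(\nu_\Psi)\le\epsilon+2dm\sqrt\eta\le\Lambda^{-2}.$$

By Markov's inequality, $\Psi$ satisfies the hypothesis of Lemma 6 with probability at least $1-1/\Lambda$. Hence
$$\bar f\le\sqrt\eta+\operatorname{val}^*+\frac bm+\frac{C+1}\Lambda\le\operatorname{val}^*+\frac{5\delta}8,$$
which contradicts (12). ∎

## VII. Extension to Positive Channels

The channel of Section V has zero entries. The following property removes them. For $p\in(0,1)$, let $W^{[p]}$ be the DBC with links $(1-p)W_1+p/|\mathcal Y|$ and $(1-p)W_2+p/|\mathcal Z|$.

**Property 2.** *For every instance and every rational $p\in(0,1)$,*
$$G^*(R_1,R_2|W)\le G^*(R_1,R_2|W^{[p]})\le G^*(R_1,R_2|W)-2\log(1-p).$$

*Proof:* The second inequality follows from $W^{[p]}\ge(1-p)^2W$.

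For the first, note that $W^{[p]}$ can be produced from $W$ by overwriting outputs. At each time, with probability $p$, replace the output pair by $(Y',Z')$, where $Y'$ is uniform and $Z'\sim W_2(\cdot|Y')$. Then, independently and with probability $p$, replace the second output by a uniform letter.

All these replacements are independent of the messages and of the channel $W$. Given a code for $W^{[p]}$, fix the replacements that maximize its correct probability, and let the two decoders carry them out. This is a code for $W$ whose correct probability is at least as large. ∎

## Appendix

### A. General Properties of $G^*(R_1,R_2|W)$

We prove Property 1. The correct probability is an average over message pairs. Sending the best input sequence for each pair does not decrease it. Neither does deleting the value of $M_1$, or of $M_2$, that has the smallest conditional correct probability. This proves part a).

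Concatenating codes shows that $nG^{(n)}$ is subadditive, and Fekete's lemma gives part b). A code of length $n$ for $W^B$ is the same as a code of length $nB$ for $W$, which gives part c). ∎

### B. Proof of Lemma 5

Put $u_v=\mathbf 1\{u=v\}$, $p_v=\mathbb Eu_v$ and $\vartheta=1/(m-1)$. Decompose $u_v$ orthogonally according to the number of coordinates involved (the Efron–Stein decomposition). Let $\varepsilon_v$ be the squared norm of the part of degree at least two.

Conditional expectation from $r'$ to $r$ multiplies the part of degree $i$ by $(-\vartheta)^i$. For $i\ge2$ this factor is at least $-\vartheta^3$. Therefore
$$
\begin{aligned}
\zeta&\ge\sum_v\bigl[p_v^2-\vartheta(p_v-p_v^2)+(\vartheta-\vartheta^3)\varepsilon_v\bigr]\\
&=(1+\vartheta)\sum_v\Bigl(p_v-\frac1m\Bigr)^2+(\vartheta-\vartheta^3)\sum_v\varepsilon_v .
\end{aligned}
$$
Thus $|p_v-1/m|\le\sqrt\zeta$ and $\varepsilon_v\le C\zeta$.

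Fix $v$. Let $\ell=p_v+\sum_ig_i(r_i)$ be the part of $u_v$ of degree at most one. Put $a_i=\mathbb Eg_i^2$ and $Q=\sum_{i\ne i'}g_ig_{i'}$.

We have $\sum_ia_i\le1$ and $g_i^2\le ma_i$. By Hoeffding's inequality, the sixth moment of $\sum_ig_i$ is at most $C$. Since $Q=(\sum_ig_i)^2-\sum_ig_i^2$, it follows that $\|(\ell+u_v-1)Q\|_2\le C$.

The function $Q$ is the part of degree two of
$$\ell^2-\ell=(\ell-u_v)(\ell+u_v-1).$$
By the Cauchy–Schwarz inequality,
$$2\sum_{i\ne i'}a_ia_{i'}=\mathbb EQ^2=\mathbb E[(\ell^2-\ell)Q]\le C\sqrt{\varepsilon_v}\le C\sqrt\zeta .$$

Let $j_v$ maximize $a_i$. Then $\bigl(\sum_{i\ne j_v}a_i\bigr)^2\le\sum_{i\ne i'}a_ia_{i'}$, and so
$$\bigl\|u_v-\mathbb E[u_v|r_{j_v}]\bigr\|_2^2=\varepsilon_v+\sum_{i\ne j_v}a_i\le C\zeta^{1/4}.$$
Rounding the conditional expectation gives a $\{0,1\}$-valued function $\chi_v(r_{j_v})$ that differs from $u_v$ with probability at most $C\zeta^{1/4}$.

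We may assume that $\zeta$ is below a computable threshold, since otherwise the lemma holds after enlarging $C$. The mean of $\chi_v$ is a multiple of $1/m$ and is close to $1/m$. Hence $\chi_v=\mathbf 1\{r_{j_v}=c_v\}$ for some $c_v\in V$.

The events $\{u=v\}$ are disjoint, so $\Pr\{\chi_v=\chi_{v'}=1\}<1/m^2$ for $v\ne v'$. This forces all the $j_v$ to equal a single $j$, and the $c_v$ to be distinct. The permutation defined by $\tau(c_v)=v$ has the required property. ∎

## References

[1] Y. Oohama, "Exponent function for stationary memoryless channels with input cost at rates above the capacity," arXiv:1701.06545.

[2] S. Arimoto, "On the converse to the coding theorem for discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[3] G. Dueck and J. Körner, "Reliability function of a discrete memoryless channel at rates above capacity," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

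[4] P. P. Bergmans, "Random coding theorem for broadcast channels with degraded components," *IEEE Trans. Inf. Theory*, vol. 19, 1973.

[5] R. G. Gallager, "Capacity and coding for degraded broadcast channels," *Probl. Peredachi Inf.*, vol. 10, 1974.

[6] R. Ahlswede, P. Gács and J. Körner, "Bounds on conditional probabilities with applications in multi-user communication," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 34, 1976.

[7] Y. Oohama, "Strong converse exponent for degraded broadcast channels at rates outside the capacity region," arXiv:1504.05941.

[8] D. Takeuchi and S. Watanabe, "Tight exponential strong converse for source coding problem with encoded side information," arXiv:2209.10275.

[9] S. Watanabe, "Tight exponential strong converses for lossy source coding with side-information and distributed function computation," arXiv:2504.16380.

[10] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," arXiv:1601.06101.

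[11] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

[12] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[13] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[14] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

[15] S. A. Jafar, "Blind interference alignment," *IEEE J. Sel. Topics Signal Process.*, vol. 6, 2012.

[16] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," arXiv:1805.04625.

[17] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[18] N. Alon, I. Dinur, E. Friedgut and B. Sudakov, "Graph products, Fourier analysis and spectral techniques," *Geom. Funct. Anal.*, vol. 14, 2004.

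[19] E. Friedgut, G. Kalai and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, 2002.

[20] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[21] F. Salek and G. Smith, "A single-letter characterization of the broadcast channel capacity region," arXiv:2612.20853.
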